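# Adaptive Orthogonalized Momentum Is Nearly Optimal at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-type moment estimates improve Muon in experiments, but the rates proved for NAMO are no faster than those known for Muon. We determine how fast a gradient method can be for convex losses in Muon's geometry. Suppose the gradient and the $p$-th derivative of the loss are Lipschitz in the spectral norm, with constants $L_1$ and $L_p$. On a high-dimensional spectral ball of radius $R$, the minimax error after $T$ gradients is

$$\frac{L_1R^2}{T^2}+\min\left\{\frac{L_1R^2}{T},\ \frac{L_pR^{p+1}}{T^{p}}\right\}$$

for every fixed $p$, up to $T^{o(1)}$ and logarithmic factors. The first term is Nesterov's Euclidean rate. The second is the best rate possible even with access to all derivatives. One algorithm, HAMO, attains this bound for all $p$, together with the optimal stochastic term, without knowing the smoothness constants or the noise level. It orthogonalizes the momentum jointly with two second-moment matrices and averages over a hierarchy of time scales. We also determine the minimax rate in Schatten-$q$ and $\ell_q$ norms for $q\ge p+1$. As an application, gradients of the smoothed objective alone solve $\ell_\infty$ regression and maximum-eigenvalue minimization to accuracy $\delta$ in $\delta^{-1-o(1)}$ calls, with polylogarithmic dependence on the dimension.

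## 1 Introduction

Many recent optimizers measure weight matrices in the spectral norm $\|\cdot\|$. For a reduced singular value decomposition $M=U\Sigma V^T$, write $\operatorname{Orth}(M)=UV^T$. With weight decay, Muon (Jordan et al., 2024) updates $\Theta\in\mathbb R^{m\times n}$ by

$$\Theta_t=(1-\eta_t)\Theta_{t-1}-\eta_tR\operatorname{Orth}(M_t),$$

where $M_t$ is an average of past gradients. This is a Frank–Wolfe step on the spectral ball of radius $R$ (Pethick et al., 2025).

Zhang, Liu and Schaeffer (2026) rescale the orthogonalized momentum by Adam-type moment estimates. Their methods, NAMO and NAMO-D, outperform Muon in GPT-2 pretraining, and they leave the theoretical advantage of such adaptation as a question for future work.

If only the gradient is assumed Lipschitz, there is little room for an advantage. Batched Muon matches a lower bound for nonconvex problems (Zhang and Lin, 2026). For convex problems, the Frank–Wolfe rate $L_1R^2/T$ (Jaggi, 2013) is optimal up to a logarithm in high dimension (Guzmán and Nemirovski, 2015). Thus Nesterov's rate $L_1R^2/T^2$ is unattainable in this geometry without further assumptions.

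The losses used in practice, such as cross-entropy, have many bounded derivatives. Tensor methods exploit this and converge at the rate $L_pR^{p+1}/T^p$ in any norm (Doikov and Nesterov, 2023), but they evaluate derivatives of order $p$. We ask how much of this gain is available from gradients alone. The answer is that the gradient complexity is essentially the *sum* of the complexity of Euclidean quadratics and the complexity of tensor methods. Table 1 compares the bounds. Throughout, $r=\min\{m,n\}$.

**Table 1.** Exact oracle calls to reach accuracy $\delta$, omitting logarithmic and subpolynomial factors. The last column is the example of Section 4, with $R=1$ and $L_p\approx\delta^{-p}$.

| Method | Oracle | Calls | Smoothed maximum |
|---|---|---|---|
| Frank–Wolfe | gradient | $L_1R^2/\delta$ | $\delta^{-2}$ |
| Acceleration in a fixed metric | gradient | $\sqrt{rL_1R^2/\delta}$ | $\sqrt r\,\delta^{-1}$ |
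| Tensor method | order $p$ | $(L_pR^{p+1}/\delta)^{1/p}$ | $\delta^{-1-1/p}$ |
| HAMO, for all $p$ at once | gradient | $\sqrt{L_1R^2/\delta}+(L_pR^{p+1}/\delta)^{1/p}$ | $\delta^{-1}$ |

### 1.1 Related work

Xie et al. (2025) and Kovalev (2026) accelerate adaptive matrix methods under *adaptive smoothness*, which asks one preconditioner to dominate the Hessian everywhere. This can cost a factor of order $r$. For example, $\log\sum_i e^{\Theta_{ii}}$ has $L_1\le1$. Yet if its Hessian is everywhere dominated by $V\mapsto\operatorname{Tr}(V^TPV)$, then $P_{ii}\ge1/4$ for all $i\le r$. Contreras, Guzmán and Martínez-Rubio (2024) give nearly matching bounds in $\ell_q$ norms when the order of the oracle equals the order of smoothness.

Every strongly convex regularizer on the cube has range proportional to the dimension (Sidford and Tian, 2018). Sherman (2017) overcame this obstacle for $\ell_\infty$ regression, and Jambulapati and Tian (2023) did so for box-spectraplex games. Both use an explicit saddle-point formulation and absolute values of the data. Our method treats the loss as a black box.

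Several of our tools have precedents:

- Our orthogonalization is a two-sided version of the update in Leon (Jiang et al., 2026).
- Second moments driven by the movement of the iterates appear, in diagonal form, in Ene, Nguyen and Vladu (2021). Our logarithmic bound on this movement is related to a matrix inequality of Xie et al. (2025).
- Zhang and Cutkosky (2024) scale steps by exponential random variables.
- Our use of Markov's polynomial inequality follows the block-sensitivity argument of Nisan and Szegedy (1994).
- Burkholder functions were introduced into online learning by Foster, Rakhlin and Sridharan (2017).
- Our lower bounds adapt the hidden-direction constructions of Guzmán and Nemirovski (2015) and Diakonikolas and Guzmán (2020), and the Wishart argument of Braverman et al. (2020).

### 1.2 Contributions and Organization

We introduce HAMO (**H**ierarchical **A**daptive **M**oment estimation with **O**rthogonalized momentum). We prove that it is nearly minimax optimal at every order of smoothness and every noise level, and we extend the noise-free result to Schatten norms.

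The main difficulty arises for $p\ge3$. Charging the change of the Hessian to the distance traveled produces a term $L_2R^3/T^2$, which can be polynomially larger than the optimal error. Our proof does not track Hessians. It uses convexity to move curvature between distant points, and a polynomial inequality to add curvature over independent directions.

Section 2 presents the algorithm. Section 3 states the guarantees and lower bounds, whose full proofs are in Appendices A–D. Section 4 gives an application, and Section 5 discusses limitations.

## 2 New Optimization Algorithm: HAMO

We study

$$\min_{\Theta\in\mathcal X}\mathcal L(\Theta),\qquad \mathcal X=\{\Theta\in\mathbb R^{m\times n}:\|\Theta\|\le R\}.$$

Fix a minimizer $\Theta^*$ and put $\Delta(\Theta)=\mathcal L(\Theta)-\mathcal L(\Theta^*)$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. The norm of a symmetric multilinear form $H$ is $\sup_{\|V\|\le1}|H[V,\dots,V]|$. Losses that depend only on diagonal entries, or on diagonal blocks, give the $\ell_\infty$ and multilayer problems as special cases.

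**Assumption 1.** The loss is convex and $p$ times differentiable on $\mathbb R^{m\times n}$. For $j\in\{1,p\}$ and all $\Theta,\Theta'$,

$$\|\nabla^j\mathcal L(\Theta)-\nabla^j\mathcal L(\Theta')\|\le L_j\|\Theta-\Theta'\|.$$

For $j=1$ the left side is a nuclear norm, and this is the smoothness condition used for NAMO. The Taylor polynomial of degree $j$ has error at most $L_j\|V\|^{j+1}/(j+1)!$ at displacement $V$.

**Assumption 2.** Given the past, a stochastic gradient $G$ at $\Theta$ has mean $\nabla\mathcal L(\Theta)$ and satisfies $\mathbb E\|G-\nabla\mathcal L(\Theta)\|_F^2\le\sigma^2/b$, where $b$ is the batch size.

HAMO has two components. The first, Algorithm 1, places the second moments inside the orthogonalization, which we assume is computed exactly. For $m=n=1$ its direction is $M/\sqrt{M^2+(P+Q)^2}$, an Adam-type ratio.

> **Algorithm 1: Moment update**
>
> **Reset:** $M=O=0\in\mathbb R^{m\times n}$, $\ P=\frac{\epsilon}{m+n}I_m$, $\ Q=\frac{\epsilon}{m+n}I_n$.
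>
> **Update$(G)$:**
> 1. $M\gets M+G$.
> 2. $O^+\gets$ the upper-left $m\times n$ block of $\operatorname{Orth}\begin{pmatrix}M&P\\Q&0\end{pmatrix}$.
> 3. $D\gets O^+-O$ and $O\gets O^+$.
> 4. $P\gets(P^2+\frac14PDD^TP)^{1/2}$ and $Q\gets(Q^2+\frac14QD^TDQ)^{1/2}$.

The second component decides where to evaluate gradients. For a budget $T$, set

$$N=\lceil\log_2T\rceil,\quad k=\left\lceil\sqrt{\frac{\log T}{\log\log T}}\right\rceil,\quad B=\left\lfloor\frac1N\Big(\frac{T}{3N}\Big)^{1/k}\right\rfloor,\quad K=B^k,\quad A=\Big(\frac{B+1}2\Big)^k. \tag{1}$$

We take $T$ larger than an absolute constant, so that $B,N\ge2$. Define

$$\nu_j=\frac{2^{-j}}{\sum_{i=1}^Ni2^{-i}}\quad(1\le j\le N),\qquad \nu_0=1-\sum_{j=1}^N\nu_j .$$

Then $\nu_0=\sum_{j\ge2}(j-1)\nu_j\ge\max\{\nu_1/2,\sum_{j\ge2}\nu_j\}$. Hence $\nu$ is a probability distribution with mean one, $\nu_0\ge1/4$ and $\nu_N\le2^{-N}$.

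A weighted sum of matrices is stored as a *pair* $U=(X,\alpha)$, where $\alpha$ is the total weight. The pair represents the average $[U]=X/\alpha$. HAMO keeps one pair $U_l$ for each time scale $l=1,\dots,k$.

> **Algorithm 2: HAMO**
>
> **Require:** radius $R$, budget $T$, batch size $b$, stabilizer $\epsilon>0$.
> 1. Compute a stochastic gradient $G$ at $0$ and set $\Theta\gets-R\operatorname{Orth}(G)$.
> 2. For each of $2N$ epochs, reset Algorithm 1 and set $\Theta\gets[(A\Theta,A)+\mathrm{Run}(k,1)]$.
> 3. Return $\widehat\Theta=\Theta$.
>
> **Run$(l,a)$ for $l\ge1$:**
> 1. $U_l\gets0$.
> 2. For $j=1,\dots,B$, set $U_l\gets U_l+\mathrm{Run}\big(l-1,\frac{B-j+1}{B}a\big)$.
> 3. Return the mean of the $B$ values of $U_l$ produced in line 2.
>
> **Run$(0,a)$:**
> 1. For each $\tau\in\{1,\dots,N\}^k$, put $w_l=\tau_l\cdots\tau_k$ and compute a stochastic gradient $G_\tau$ at $\big[(A\Theta,A)+\sum_{l=1}^kw_lU_l+w_1(-RO,1)\big]$.
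> 2. Set $G\gets\sum_\tau\big(\prod_{l=1}^k\tau_l\nu_{\tau_l}\big)G_\tau$ and call Update$(aG)$.
> 3. Return $(-RO,1)$.

All query points and iterates are convex combinations of points of $\mathcal X$. The coefficients defining $G$ sum to one. The number of stochastic gradients is $1+2N(BN)^k\le T$.

## 3 Convergence Analysis

Below, $C$ and $T_0$ are sufficiently large absolute constants, and

$$\gamma_T=\exp\big(C\sqrt{\log T\log\log T}\big)=T^{o(1)}.$$

### 3.1 Analysis of HAMO

Put

$$\bar G=\|\nabla\mathcal L(0)\|_*+L_1R+\sigma\sqrt{r/b},\qquad \ell=\log\big((m+n)(2+T\bar G/\epsilon)\big),\qquad \Gamma=\ell^{3/2}\gamma_T .$$

**Theorem 3 (HAMO at every order of smoothness).** Let $T\ge T_0$, and let Assumptions 1–2 hold with $1\le p\le(\log T)^2$. Then

$$\mathbb E\,\Delta(\widehat\Theta)\le L_1\Big(\frac{\Gamma R}{T}\Big)^2+\frac{TL_p}{(p+1)!}\Big(\frac{\Gamma R}{T}\Big)^{p+1}+\Gamma\sigma R\sqrt{\frac r{bT}}+\epsilon R .$$

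**Proof sketch.** Each call to Run$(0,\cdot)$ incurs an error, which measures curvature at the current point along the latest change $D_t$ of the direction. We move these errors up the recursion tree.

At each node, the extrapolations by $\tau_l$ let us transfer curvature to the node's starting point. The price is a Jensen gap, which the algorithm recovers when it averages (Lemma 9). Once curvatures share a base point, Markov's inequality bounds their sum by the curvature along one random signed sum of the directions, plus a Taylor remainder (Lemma 10).

At the root, a single curvature term remains, along $\sum_t\pm D_t$ (Lemma 11). The second moments keep the spectral norm of this sum polylogarithmic (Lemma 8). Thus $L_1$ is paid once, and only the Taylor remainder is paid $T$ times. Appendix B has the details. ∎

Algorithm 2 does not depend on $p$, so the bound holds for the best admissible $p$, including $p=1$. The stabilizer can be made polynomially small at a logarithmic cost.

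**Corollary 4 (Analytic losses).** Suppose Assumptions 1–2 hold for all $p\ge1$, with $L_p\le(p+1)!\,\bar L\varrho^{1-p}$. If $T\ge\max\{T_0,2\Gamma R/\varrho\}$, then

$$\mathbb E\,\Delta(\widehat\Theta)\le3\bar L\Big(\frac{\Gamma R}T\Big)^2+\Gamma\sigma R\sqrt{\frac r{bT}}+\epsilon R .$$

**Proof.** Take $p=N+1$. The second term of Theorem 3 is at most $T2^{-N}\bar L(\Gamma R/T)^2$, and $L_1\le2\bar L$. ∎

After about $R/\varrho$ calls, HAMO therefore converges at Nesterov's rate with a smoothness constant measured in the spectral norm.

### 3.2 Analysis in Schatten norms

The hierarchy works in any norm. Replacing Algorithm 1 gives the following bound on oracle complexity, which has no dependence on the dimension.

**Theorem 5 (Schatten norms).** Let $p+1\le q<\infty$, $T\ge T_0$ and $1\le p\le(\log T)^2$. Use the Schatten-$q$ norm in the definition of $\mathcal X$ and in Assumption 1. There is a deterministic method that, given the problem parameters and $T$ exact gradients, returns $\widehat\Theta\in\mathcal X$ with

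$$\Delta(\widehat\Theta)\le C_q\left(\frac{\gamma_T^2L_1R^2}{T^2}+\frac{\gamma_T^{p+1}L_pR^{p+1}}{T^{p+(p+1)/q}}\right),$$

where $C_q$ depends only on $q$.

**Proof sketch.** A Burkholder function gives a direction rule that controls the $q$-th moment of the signed sum. The Clarkson–McCarthy inequality then saves a factor $T^{(p+1)/q}$ in the sum of the Taylor remainders. See Appendix C. ∎

### 3.3 Lower bounds

**Theorem 6 (Optimality).** Let $p\ge1$, $2\le q\le\infty$, $T\ge1$ and $r\ge CT^4\log(2T)$, and use the Schatten-$q$ norm. Consider any randomized method that makes $T$ queries in $\mathcal X$ and returns $\widehat\Theta\in\mathcal X$.

(i) If the oracle returns exact values and gradients, then some loss satisfying Assumption 1 has

$$\mathbb E\,\Delta(\widehat\Theta)\ge c_p\left(\frac{L_1R^2}{T^2}+\min_{j\in\{1,p\}}\frac{L_jR^{j+1}}{T^{j+(j+1)/q}}\right),$$

where $c_p>0$ depends only on $p$. The second term remains a lower bound if the oracle returns all derivatives.

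(ii) If $q=\infty$ and the oracle returns stochastic gradients, then some linear loss and some oracle satisfying Assumption 2 give $\mathbb E\,\Delta(\widehat\Theta)\ge\frac18\sigma R\sqrt{r/(bT)}$.

**Proof sketch.** The three terms come from a singular Wishart quadratic, a nested smooth maximum of hidden linear forms, and a two-point test. See Appendix D. ∎

For every fixed $p$, Theorems 3 and 5, each combined with its case $p=1$, match these bounds up to powers of $\Gamma$ and $\gamma_T$ respectively.

## 4 Application to Eigenvalue Minimization

Let $\mathcal A$ be a linear map into symmetric $d\times d$ matrices, with $d\ge2$ and $\|\mathcal A\Theta\|\le\|\Theta\|$. For a symmetric matrix $S$, consider minimizing $\lambda_{\max}(\mathcal A\Theta-S)$ over $\mathcal X$. This includes $\ell_\infty$ regression over a cube, operator-norm regression, and multiclass margin maximization in the spectral norm. Its standard smoothing (Nesterov, 2007) is

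$$\mathcal L(\Theta)=\mu\log\operatorname{Tr}\exp\big((\mathcal A\Theta-S)/\mu\big).$$

**Corollary 7.** Let $0<\delta\le R$, $\mu=\delta/(2\log d)$ and $\epsilon=\delta/(4R)$. Given only exact gradients of $\mathcal L$, HAMO minimizes $\lambda_{\max}(\mathcal A\Theta-S)$ over $\mathcal X$ to accuracy $\delta$ whenever

$$T\ge\max\{T_0,\ 40\,\Gamma R\log d/\delta\}.$$

In this range, $\ell=O(\log((m+n)T))$.

**Proof.** For symmetric $X$ and complex $W$, the Dyson series and Hölder's inequality give

$$|\operatorname{Tr}e^{X+W}-\operatorname{Tr}e^X|\le(e^{\|W\|}-1)\operatorname{Tr}e^X.$$

Let $\|U\|,\|V\|\le1$. Then $\log(\operatorname{Tr}e^{X+z_1U+z_2V}/\operatorname{Tr}e^X)$ is holomorphic and bounded by $1$ for $|z_1|,|z_2|\le1/6$. Cauchy's estimate for the coefficient of $z_1z_2^p$ yields $L_p\le p!\,6^{p+1}\mu^{-p}$.

Corollary 4, with $\bar L=36/\mu$ and $\varrho=\mu/6$, now gives $\Delta(\widehat\Theta)\le\delta/2$. Smoothing raises the objective by an amount between $0$ and $\mu\log d=\delta/2$. The bound on $\ell$ follows from $\bar G\le1+36R/\mu$. ∎

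High orders of smoothness are essential here. By Theorem 6, a dimension-free guarantee that uses only $L_1$ and one fixed $L_p$ cannot beat order $\delta^{-1-1/p}$ with these constants. For $p=2$ this is $\delta^{-3/2}$.

## 5 Conclusions and Future Work

For convex losses in spectral geometry, adaptive orthogonalized momentum with hierarchical averaging attains the optimal exponents at every order of smoothness and every noise level.

The result has limitations. It concerns convex losses and a new algorithm, and we prove no lower bound specific to Muon or NAMO. The factor $\gamma_T$ is large at practical budgets, and we report no experiments. Theorem 5 bounds oracle calls but not running time. Natural next questions are whether $\gamma_T$ can be made polylogarithmic, and what the exact rate is for $2<q<p+1$.

## Appendix A. Useful Lemmata

The first lemma contains everything we need about the moment estimates.

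**Lemma 8.** After a reset, feed arbitrary matrices $G_1,\dots,G_K$ to Algorithm 1. Let $O_t$ be the direction after the $t$-th update, with $O_0=0$, and let $D_t=O_t-O_{t-1}$. Then

$$\sum_t\langle G_t,Z-O_t\rangle\le\epsilon\quad\text{whenever }\|Z\|\le1,$$

and

$$\max\Big\{\Big\|\sum_tD_tD_t^T\Big\|,\Big\|\sum_tD_t^TD_t\Big\|\Big\}^{1/2}\le\rho:=4+2\log\Big((m+n)\Big(2+\frac1\epsilon\sum_t\|G_t\|_*\Big)\Big).$$

**Proof.** Let $P_t,Q_t$ be the matrices used to compute $O_t$, and set $P_0=P_1$, $Q_0=Q_1$. Write

$$|Z|_t^2=\operatorname{Tr}(Z^TP_tZ)+\operatorname{Tr}(ZQ_tZ^T),\qquad \mathcal E=\sum_{t=1}^K|D_t|_t^2 .$$

Since $\|D_t\|\le2$, we have $P_t^2\preceq P_{t+1}^2\preceq2P_t^2$. The square root is operator monotone, so $P_t\preceq P_{t+1}\preceq\sqrt2P_t$. The same holds for $Q_t$.

**Step 1: A variational formula.** For $\|Z\|\le1$, define

$$h_t(Z)=\|P_t(I-ZZ^T)^{1/2}\|_*+\|(I-Z^TZ)^{1/2}Q_t\|_* .$$

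A contraction $U$ with upper-left block $Z$ satisfies $U_{12}U_{12}^T\preceq I-ZZ^T$ and $U_{21}^TU_{21}\preceq I-Z^TZ$. Hence $\langle P_t,U_{12}\rangle+\langle Q_t,U_{21}\rangle\le h_t(Z)$. Equality is attained, for suitable orthogonal $W_1,W_2$, by the orthogonal matrix

$$\begin{pmatrix}Z&(I-ZZ^T)^{1/2}W_1\\W_2(I-Z^TZ)^{1/2}&-W_2Z^TW_1\end{pmatrix}.$$

Orthogonalization maximizes the inner product over contractions. Therefore $O_t$ maximizes $\langle M_t,Z\rangle+h_t(Z)$. Call the maximum $\Phi_t$, so that $\Phi_0=\epsilon$.

**Step 2: Concavity and growth of $h_t$.** For $P\succ0$ and $0\preceq S\preceq I$,

$$\|PS^{1/2}\|_*=\inf_{W\succeq P}\tfrac12\big(\operatorname{Tr}(W^{-1}P^2)+\operatorname{Tr}(WS)\big). \tag{2}$$

By Cauchy–Schwarz, the expression under the infimum bounds the left side for every $W\succ0$. If $S\succ0$, equality holds at $W=P(PSP)^{-1/2}P\succeq P$. For singular $S$, use $(1-s)S+sI$ and let $s\downarrow0$.

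By (2), $h_t(Z)+\frac12|Z|_t^2$ is a sum of two infima of concave functions, so it is concave. Using the same $W\succeq P_t$ at times $t$ and $t+1$, together with $W^{-1}\preceq P_t^{-1}$, and likewise for $Q_t$, gives

$$h_{t+1}(Z)-h_t(Z)\le\tfrac18|D_t|_t^2 . \tag{3}$$

**Step 3: Bounding the regret.** With $D_0=0$, strong concavity and (3) give

$$\Phi_t\le\Phi_{t-1}+\langle G_t,O_t\rangle-\tfrac12|D_t|_{t-1}^2+\tfrac18|D_{t-1}|_{t-1}^2 .$$

Sum over $t$. Since $\langle M_K,Z\rangle\le\Phi_K$ and $\frac1{2\sqrt2}-\frac18\ge\frac15$,

$$\sum_t\langle G_t,Z-O_t\rangle\le\epsilon-\mathcal E/5 .$$

This proves the first claim. Taking $Z=0$ gives $\mathcal E\le5\epsilon+5\sum_t\|G_t\|_*$.

**Step 4: Bounding the movement.** Let $\epsilon'=\epsilon/(m+n)$ and $V_t=(P_t/\epsilon')^2$. Inequality (3) at $Z=0$ bounds the total increase of $\operatorname{Tr}P_t$ by $\mathcal E/8$. Thus $I=V_1\preceq V_{K+1}\preceq\kappa I$, where $\kappa=(1+\mathcal E/(8\epsilon'))^2$.

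For $s\ge0$, the scalar inequality $x\le2x/(1+x)$ on $[0,1]$ implies

$$(V_t+sI)^{-1}(V_{t+1}-V_t)(V_t+sI)^{-1}\preceq2\big((V_t+sI)^{-1}-(V_{t+1}+sI)^{-1}\big).$$

The right sides sum to at most $2\min\{1,s^{-1},\kappa s^{-2}\}I$. We also have

$$D_tD_t^T=4V_t^{-1/2}(V_{t+1}-V_t)V_t^{-1/2},\qquad V^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(V+sI)^{-1}\,ds .$$

For a unit vector $u$, Minkowski's inequality now yields

$$\Big(\sum_tu^TD_tD_t^Tu\Big)^{1/2}\le\frac{2\sqrt2}\pi\int_0^\infty s^{-1/2}\min\{1,s^{-1/2},\sqrt\kappa/s\}\,ds\le4+\log\kappa\le\rho .$$

The argument for $Q_t$ is identical. ∎

We identify a matrix $V$ with the pair $(V,0)$. For a convex function $F$ on pairs of nonnegative weight, and $\tau\sim\nu$, define

$$\widetilde F(U)=\mathbb E F(\tau U),\qquad J_F(U)=\widetilde F(U)-F(U)\ge0 .$$

Random matrices in the next two lemmata take finitely many values. We repeatedly use the following fact. If $\xi$ has mean zero, then $\lambda\mapsto\mathbb EF(U+\lambda\xi)-F(U)$ is convex, nonnegative and zero at $0$. In particular, it is nondecreasing for $\lambda\ge0$.

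**Lemma 9 (Moving curvature).** Let $\xi$ be a mean-zero random matrix with $\mathbb EF(NU+N\xi)-F(NU)\le\zeta$. Then

$$\mathbb E\widetilde F(U+\xi)-\widetilde F(U)\le\mathbb EF(N^2\xi)-F(0)+2J_F(U)+2^{-N}\zeta .$$

**Proof.** Let $\phi(s)=F(sU)$. For $1\le j<N$, write

$$jU+j\xi=\frac1{j+1}\,j(j+1)\xi+\frac j{j+1}\,(j+1)U .$$

Convexity gives

$$\mathbb EF(jU+j\xi)-F(jU)\le\mathbb EF(N^2\xi)-F(0)+\kappa_j,\qquad \kappa_j=\frac{\phi(0)+j\phi(j+1)}{j+1}-\phi(j).$$

Neither $\kappa_j$ nor $J_F(U)=\mathbb E\phi(\tau)-\phi(1)$ changes when an affine function is subtracted from $\phi$. To compare them, we may therefore assume $\phi\ge0=\phi(1)$. Since $\nu_0\ge1/4$ and $\nu_j=2\nu_{j+1}$ for $1\le j<N$,

$$\sum_{j=1}^{N-1}\nu_j\kappa_j\le\tfrac12\phi(0)+2\sum_{j=2}^N\nu_j\phi(j)\le2J_F(U).$$

The term $j=0$ contributes nothing, and the term $j=N$ contributes at most $2^{-N}\zeta$. ∎

**Lemma 10 (Adding curvature).** Let $F$ be a convex function of a matrix. Let $\Pi$ be a polynomial of degree at most $p$ with $|F(V)-\Pi(V)|\le c\|V\|^{p+1}$ for all $V$. Let $\xi_1,\dots,\xi_B$ be independent with mean zero and sum $\xi$. Then

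$$\sum_{j=1}^B\big(\mathbb EF(\xi_j)-F(0)\big)\le p^2\big(\mathbb EF(\xi)-F(0)\big)+(2p^2+B)\,c\,\mathbb E\|\xi\|^{p+1}.$$

**Proof.** Put $\Psi=\mathbb EF(\xi)-F(0)$ and $\mathcal R=c\,\mathbb E\|\xi\|^{p+1}$. By Jensen's inequality, the sum $\xi'$ of any subset of the $\xi_j$ satisfies

$$0\le\mathbb EF(\xi')-F(0)\le\Psi,\qquad \mathbb E|F(\xi')-\Pi(\xi')|\le\mathcal R .$$

Let $\beta_1,\dots,\beta_B$ be independent Bernoulli variables with mean $\theta$, and set

$$\psi(\theta)=\mathbb E\,\Pi\Big(\sum_j\beta_j\xi_j\Big)-\Pi(0).$$

Each monomial involves at most $p$ of the $\beta_j$, so $\psi$ is a polynomial of degree at most $p$. It maps $[0,1]$ into $[-\mathcal R,\Psi+\mathcal R]$.

Markov's inequality says that such a polynomial satisfies $|\psi'|\le p^2(\max\psi-\min\psi)$ on $[0,1]$. Hence

$$\sum_j\big(\mathbb E\,\Pi(\xi_j)-\Pi(0)\big)=\psi'(0)\le p^2(\Psi+2\mathcal R).$$

Replacing $\Pi$ by $F$ costs at most $B\mathcal R$. ∎

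Now fix an epoch that starts at $\Theta$ and ends at $\Theta^+$. Its calls form a $B$-ary tree with leaves $t=1,\dots,K$. We identify a node $I$ with its set of leaves and write $a_I$ for its argument $a$.

Let $Z_{t-1}$ and $Z_t$ be the values of $-RO$ before and after leaf $t$. Let $G_t$ be the matrix $G$ formed at that leaf, and let $g_t$ be the same combination of exact gradients. The root returns $\sum_ta_t(Z_t,1)$, and $\sum_ta_t=A$. For independent uniform signs $\omega_t$, used only in the analysis, put

$$d_t=Z_t-Z_{t-1},\qquad \xi_I=\sum_{t\in I}\omega_td_t,\qquad \xi=\sum_{t=1}^K\omega_td_t,\qquad \eta=\frac{8B(pN)^{2k}}A .$$

**Lemma 11 (One epoch).** Suppose Assumption 1 holds in some norm. For every sequence $Z_0,\dots,Z_K$, however it is produced,

$$2\Delta(\Theta^+)\le\Delta(\Theta)+\frac1A\sum_ta_t\langle g_t,Z_t-\Theta^*\rangle+\frac{L_1\eta^2}2\mathbb E_\omega\|\xi\|^2+\frac{L_p\eta^{p+1}}{(p+1)!}\sum_I\mathbb E_\omega\|\xi_I\|^{p+1}.$$

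The last sum is over the internal nodes, of which there are at most $K$.

**Proof.**

**Step 1: A convex function for each node.** The perspective $\widehat F(X,\alpha)=\alpha\Delta(X/\alpha)$ is convex for $\alpha>0$. Give the root the function $V\mapsto\widehat F((A\Theta,A)+V)$.

Suppose an internal node $I$ has function $F_I$, and its register takes the values $0=U^{(0)},U^{(1)},\dots,U^{(B)}$. Give its $j$-th child $I_j$ the function

$$F_{I_j}(V)=\widetilde F_I(U^{(j-1)}+V).$$

By induction, a node at level $l$ has

$$F_I(V)=\mathbb E_\tau\widehat F(Y+wV),\qquad Y=(A\Theta,A)+\sum_{i>l}w_iU_i,\qquad w=\tau_{l+1}\cdots\tau_k, \tag{4}$$

where the $\tau_i\sim\nu$ are independent. Here $0\le w\le N^{k-l}$, and $Y$ has weight at least $A$.

**Step 2: A descent inequality.** Let $\bar U_I$ be the pair returned by $I$. Put

$$u_I=F_I(\bar U_I)-F_I(0),\qquad J_I=\sum_{j=1}^BJ_{F_I}(U^{(j)}).$$

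Convexity and $\widetilde F_I(0)=F_I(0)$ give

$$u_I\le\frac1B\sum_{j=1}^B\big(\widetilde F_I(U^{(j)})-\widetilde F_I(0)\big)-\frac{J_I}B=\sum_{j=1}^B\frac{B-j+1}Bu_{I_j}-\frac{J_I}B . \tag{5}$$

At a pair representing $y$, the derivative of $\widehat F$ in the direction $(Z,1)$ is

$$\Delta(y)+\langle\nabla\mathcal L(y),Z-y\rangle\le\langle\nabla\mathcal L(y),Z-\Theta^*\rangle .$$

Write $\hat Z_t=(Z_t,1)$. Differentiating (4) at a leaf therefore gives

$$\langle\nabla F_t(\hat Z_{t-1}),\hat Z_t\rangle\le\langle g_t,Z_t-\Theta^*\rangle .$$

The terms in which some $\tau_i$ is zero vanish, which is why the algorithm omits them.

By convexity, $F_t(\hat Z_{t-1})-F_t(0)\le\langle\nabla F_t(\hat Z_{t-1}),\hat Z_{t-1}\rangle$. Hence $u_t\le\langle g_t,Z_t-\Theta^*\rangle+e_t$, where

$$e_t=F_t(\hat Z_t)-F_t(\hat Z_{t-1})-\langle\nabla F_t(\hat Z_{t-1}),d_t\rangle .$$

Unrolling (5), with $\mathcal J=\sum_Ia_IJ_I$, yields

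$$2A\Delta(\Theta^+)-A\Delta(\Theta)\le\sum_ta_t\langle g_t,Z_t-\Theta^*\rangle+\sum_ta_te_t-\frac{\mathcal J}B . \tag{6}$$

**Step 3: Bounding the errors by curvature.** For internal nodes and leaves respectively, define

$$\Psi_I(\lambda)=\mathbb E_\omega F_I(\lambda\xi_I)-F_I(0),\qquad \Psi_t(\lambda)=\mathbb E_\omega F_t(\hat Z_t+\lambda\omega_td_t)-F_t(\hat Z_t).$$

Let $\phi(s)=F_t(\hat Z_t+sd_t)$. Convexity gives $\phi(2)-\phi(0)\ge2\phi'(0)$ and $\phi(-2)-\phi(0)\ge-\phi'(-1)-\phi'(0)$. Thus $e_t\le\phi'(0)-\phi'(-1)\le2\Psi_t(2)$.

Set $\lambda_l=8Bp^{2k}N^{2l}$, so that $\lambda_k=A\eta$. Since $\Psi_t$ is convex and vanishes at zero,

$$e_t\le\frac4{\lambda_0}\Psi_t(\lambda_0). \tag{7}$$

**Step 4: Passing from children to their parent.** Put

$$\zeta=\frac{AL_1\eta^2}2\mathbb E_\omega\|\xi\|^2,\qquad \mathcal R_I=\frac{AL_p\eta^{p+1}}{(p+1)!}\mathbb E_\omega\|\xi_I\|^{p+1}.$$

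For $\alpha\ge A$ and $j\in\{1,p\}$, the degree-$j$ Taylor error of $\widehat F(\cdot,\alpha)$ is at most $L_j\|V\|^{j+1}/((j+1)!A^j)$. In particular, $\Psi_{\rm root}(\lambda_k)\le\zeta$.

Let $I$ be a node at level $l\ge1$. Each child satisfies

$$\Psi_{I_j}(\lambda)=\mathbb E_\omega\widetilde F_I(U+\lambda\xi_{I_j})-\widetilde F_I(U),$$

with $U=U^{(j)}$ if $l=1$ and $U=U^{(j-1)}$ otherwise. In both cases the Jensen gaps at these points sum to at most $J_I$.

Apply Lemma 9 to $F_I$ and $\lambda_{l-1}\xi_{I_j}$. Its hypothesis holds by (4), because $wN\lambda_{l-1}\le A\eta$ and $\mathbb E_\omega\|\xi_{I_j}\|^2\le\mathbb E_\omega\|\xi\|^2$. We obtain

$$\sum_j\Psi_{I_j}(\lambda_{l-1})\le\sum_j\big(\mathbb E_\omega F_I(\lambda_l\xi_{I_j})-F_I(0)\big)+2J_I+B2^{-N}\zeta .$$

Next apply Lemma 10 to the independent matrices $\lambda_l\xi_{I_j}$, taking $\Pi$ to be the Taylor polynomial of $F_I$ at zero. Since $w\lambda_l\le A\eta$,

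$$\sum_j\Psi_{I_j}(\lambda_{l-1})\le p^2\Psi_I(\lambda_l)+2J_I+B2^{-N}\zeta+(2p^2+B)\mathcal R_I . \tag{8}$$

**Step 5: Canceling the Jensen gaps.** Multiply (8) by $a_I$, use $a_{I_j}\le a_I\le1$, and unroll from the leaves to the root. Terms from level $l$ are multiplied by $p^{2(l-1)}$. Because $K2^{-N}\le1$ and $B\ge2$,

$$\sum_ta_t\Psi_t(\lambda_0)\le p^{2k}\Big(2B\zeta+2\mathcal J+2B\sum_I\mathcal R_I\Big).$$

By (7), $\sum_ta_te_t\le\zeta+\mathcal J/B+\sum_I\mathcal R_I$. Substitute this into (6) and divide by $A$. ∎

## Appendix B. Proof of Theorem 3

**Step 1: Moments of the signed sum.** If $X\ge0$ and $\mathbb Ee^X\le e^c$, then

$$(\mathbb EX^s)^{1/s}\le c+s\qquad(s\ge1), \tag{9}$$

because $(X-c)_+^s\le s^se^{X-c}$.

Fix an epoch and apply Lemma 8 to the inputs $a_tG_t$. Each $G_t$ is a convex combination of stochastic gradients at points of $\mathcal X$, so $\mathbb E\|a_tG_t\|_*\le\bar G$. Hence $\mathbb Ee^{\rho/2}\le e^{\ell+2}$.

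For fixed $m\times n$ matrices with $\|\sum_tD_tD_t^T\|,\|\sum_tD_t^TD_t\|\le\rho^2$, the matrix Rademacher inequality (Tropp, 2012) states that

$$\mathbb P_\omega\Big(\Big\|\sum_t\omega_tD_t\Big\|\ge x\Big)\le(m+n)e^{-x^2/(2\rho^2)}.$$

Integrating gives $\mathbb E_\omega\exp(\|\xi\|^2/(4R^2\rho^2))\le1+m+n\le e^\ell$. Apply (9) first over the signs and then to $\rho/2$. For $1\le s\le p+1$,

$$(\mathbb E\|\xi\|^s)^{1/s}\le\chi R,\qquad \chi=4(\ell+p+3)^{3/2}. \tag{10}$$

By Jensen's inequality, every $\xi_I$ obeys the same bound.

**Step 2: Bounding the noise.** Let $E_t=G_t-g_t$. It has mean zero given the past before leaf $t$, and $\mathbb E\|E_t\|_F^2\le\sigma^2/b$. Lemma 8 gives $\sum_ta_t\langle G_t,Z_t-\Theta^*\rangle\le\epsilon R$. Since $Z_{t-1}$ is determined before leaf $t$,

$$\mathbb E\sum_ta_t\langle g_t,Z_t-\Theta^*\rangle\le\epsilon R-\mathbb E\sum_ta_t\langle E_t,d_t\rangle .$$

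We have $\sum_ta_t^2\le A$ and $\sum_t\|d_t\|_F^2=\mathbb E_\omega\|\xi\|_F^2\le r\,\mathbb E_\omega\|\xi\|^2$. By Cauchy–Schwarz and (10), the right side is at most $\epsilon R+\chi\sigma R\sqrt{rA/b}$.

**Step 3: Deriving the convergence rate.** Lemma 11 now gives $2\,\mathbb E\Delta(\Theta^+)\le\mathbb E\Delta(\Theta)+\bar e$, where

$$\bar e=\epsilon R+\chi\sigma R\sqrt{\frac r{bA}}+\frac{L_1}2(\eta\chi R)^2+\frac{TL_p}{(p+1)!}(\eta\chi R)^{p+1}.$$

The initial point minimizes $\langle G,\cdot\rangle$ over $\mathcal X$. By smoothness and convexity, its expected gap is at most $\frac12L_1R^2+2\sigma R\sqrt{r/b}$. After $2N$ epochs,

$$\mathbb E\,\Delta(\widehat\Theta)\le\bar e+T^{-2}\Big(\tfrac12L_1R^2+2\sigma R\sqrt{r/b}\Big).$$

By (1), $B\le T^{1/k}$ and $A\ge T/(3N(2N)^k)$. For $p\le(\log T)^2$, both $T/A$ and $T\eta$ are therefore at most

$$\exp\Big(O\Big(\frac{\log T}k+k\log\log T\Big)\Big)=\exp\big(O(\sqrt{\log T\log\log T})\big). \tag{11}$$

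For $C$ large enough, $\eta\chi\le\Gamma/T$, $\chi/\sqrt A\le\Gamma/(2\sqrt T)$ and $\Gamma\ge4$. The theorem follows. ∎

## Appendix C. Proof of Theorem 5

In this appendix, $\|\cdot\|$ is the Schatten-$q$ norm. We keep the hierarchy of Algorithm 2, start from a minimizer of $\langle\nabla\mathcal L(0),\cdot\rangle$ over $\mathcal X$, and change the rule for $Z_t$.

**Step 1: A Burkholder function.** Schatten classes with $1<q<\infty$ are UMD spaces. Burkholder's characterization (Hytönen et al., 2016, Chapters 4–5) therefore provides a constant $\beta$, depending only on $q$, and a real function $W$ such that:

- $d\mapsto W(x+d,y+\omega d)$ is convex for all $x,y$ and $\omega=\pm1$;
- $W(x,y)\le\beta^q\|x\|^q-\|y\|^q$ and $W(0,0)=0$.

In finite dimension $W$ is continuous, since it is separately convex in $x+y$ and $x-y$. Symmetrize $W$, convolve it with an even smooth probability kernel of small support, and subtract its value at the origin. We obtain a smooth even function, still denoted $W$, which has the first property and satisfies

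$$W(0,0)=0,\qquad W(x,y)\le2(\beta R)^q-\|y\|^q\quad(x\in\mathcal X).$$

The bound survives the convolution for all $y$ by Jensen's inequality.

**Step 2: The direction rule.** Fix $\lambda>0$. In each epoch, put $Z_0=0$, $M_t=\sum_{s\le t}a_sg_s$ and $Y_t=\sum_{s\le t}\omega_sd_s$. Choose $Z_t\in\mathcal X$ so that

$$\big\langle M_t+\lambda\,\mathbb E_\omega\nabla_xW(Z_t,Y_t),\,Z-Z_t\big\rangle\ge0\quad\text{for all }Z\in\mathcal X. \tag{12}$$

The first argument is continuous in $Z_t$, including its dependence through $Y_t$. A solution therefore exists, by Brouwer's theorem applied to the associated projected map. Since $W$ is even, (12) also holds at $t=0$.

Set $Z_{K+1}=\Theta^*$. Use the convexity property of $W$, average over $\omega_{t+1}$, and apply (12):

$$\lambda\,\mathbb E_\omega\big[W(Z_{t+1},Y_{t+1})-W(Z_t,Y_t)\big]\ge-\langle M_t,Z_{t+1}-Z_t\rangle .$$

Sum over $0\le t\le K$. Since $\mathbb E_\omega\|Y_{K+1}\|^q\ge\mathbb E_\omega\|\xi\|^q$,

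$$\sum_ta_t\langle g_t,Z_t-\Theta^*\rangle\le\lambda R^q(2\beta^q-x^q),\qquad x^q:=\mathbb E_\omega\|\xi\|^q/R^q. \tag{13}$$

**Step 3: Deriving the convergence rate.** For $q\ge2$, the Clarkson–McCarthy inequality (McCarthy, 1967) states that

$$\|X\|^q+\|Y\|^q\le\tfrac12\big(\|X+Y\|^q+\|X-Y\|^q\big).$$

Hence the nodes of any one level satisfy $\sum_I\mathbb E_\omega\|\xi_I\|^q\le(Rx)^q$. By Hölder's inequality, they satisfy

$$\sum_I\mathbb E_\omega\|\xi_I\|^{p+1}\le T^{1-(p+1)/q}(Rx)^{p+1}.$$

The last two terms of Lemma 11 are thus at most $\bar e(1+x^q)$, where

$$\bar e=L_1(\eta R)^2+kL_pT^{1-(p+1)/q}(\eta R)^{p+1}.$$

Choose $\lambda=A\bar e/R^q$. By (13), the terms containing $x$ cancel, and

$$2\Delta(\Theta^+)\le\Delta(\Theta)+(1+2\beta^q)\bar e .$$

The initial gap is at most $L_1R^2/2$. Iterating over $2N$ epochs and using (11) proves the theorem. ∎

## Appendix D. Proof of Theorem 6

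It suffices to prove each term separately. In Steps 1 and 3 we use a random loss, fix the method's random seed, and count its output as query $T+1$.

**Step 1: The quadratic term.** By scaling, take $R=1$. Let $d=C_0T$ for a large absolute integer $C_0$, and let $x$ consist of the first $d$ entries of the first row of $\Theta$. The map $\Theta\mapsto x$ sends $\mathcal X$ onto the Euclidean unit ball. Consider

$$f(x)=\tfrac12x^TWx-\gamma x_1,\qquad W=XX^T,\qquad \gamma=10^{-3}d^{-1/2},$$

where $X$ is a standard Gaussian $d\times d'$ matrix and $d'\in\{d-1,d\}$. The product $Wx$ determines the oracle's answer.

After a rotation, the first product reveals one column of $W$. By the Bartlett decomposition, this column is $(z,\sqrt z\,g)$, where $z\sim\chi^2_{d'}$ and $g$ is an independent standard Gaussian vector. The Schur complement is an independent Wishart matrix with both parameters reduced by one. Later products reduce to products with this complement.

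The transcript is therefore a function of independent Gaussian vectors and independent variables $\chi^2_{d'-t}$, $0\le t\le T$. This function does not depend on $d'$. The relative entropy between $\chi^2_j$ and $\chi^2_{j-1}$ is $O(1/j)$. For large $C_0$, Pinsker's inequality shows that the two transcript laws are within total variation $0.1$.

If $d'=d$, then $f\ge-\frac12\gamma^2(W^{-1})_{11}$ and $1/(W^{-1})_{11}\sim\chi^2_1$. So the output has value at least $-50\gamma^2$ with probability at least $0.9$. This event is determined by the transcript, and thus has probability at least $0.8$ when $d'=d-1$.

If $d'=d-1$, the kernel of $W$ is spanned by a uniformly distributed unit vector $v$, and $\min f\le-\gamma|v_1|$. Each of the events $|v_1|\ge0.1d^{-1/2}$ and $\|W\|\le9d$ has probability at least $0.9$. With probability at least $0.6$, therefore, $\|W\|\le9d$ and the gap is at least $5\cdot10^{-5}/d$.

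Multiplying $f$ by $L_1/(9d)$ gives a gap of order $L_1/T^2$. Derivatives of order three and higher vanish, so Assumption 1 holds.

**Step 2: A smooth maximum.** Choose a smooth convex $\phi$ with $\phi(u)=u$ for $u\ge0$ and $\phi'(u)=e^u$ for $u\le-1$. Then $-2\le\phi(u)\le\max\{u,0\}$ and $0<\phi'\le1$. Moreover, $|\phi^{(j)}|\le C_j\phi'$ for every $j\ge1$. With $J=T+1$, define

$$H_J(x)=x_J,\qquad H_i(x)=H_{i+1}(x)-2+\phi\big(x_i-H_{i+1}(x)+2\big).$$

The map $(u,v)\mapsto v+\phi(u-v)$ is convex and nondecreasing in both arguments, so each $H_i$ is convex. Also,

$$H_{i+1}-4\le H_i\le\max_{j\ge i}x_j . \tag{14}$$

Consequently, $H_i=x_i$ on the open set where $|x_j|<1$ for all $j\ge i$.

Every mixed derivative $D^jH_i$, taken in directions of $\ell_\infty$ norm at most one, is bounded by a constant $K_j\ge1$ that depends only on $j$. To see this, assume it for all lower orders. The chain rule and $|\phi^{(s)}|\le C_s\phi'$ then give

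$$|D^jH_i|\le(1-\phi')|D^jH_{i+1}|+\phi'K_j$$

for a suitable $K_j$. Downward induction on $i$ proves the claim.

**Step 3: The higher-order term.** Take $J$ disjoint blocks of $s=\lceil C_1J^3\log(2J)\rceil$ diagonal entries, and let $\theta_i$ be the $i$-th block of $\Theta$. For independent uniform $u_i\in\{\pm1\}^s$, put

$$\kappa=\frac{8J^{1+1/q}}R,\qquad x_i(\Theta)=\kappa s^{1/q-1}\langle u_i,\theta_i\rangle,\qquad \mathcal L=\gamma H_1\circ x,\qquad \gamma=\min_{j\in\{1,p\}}\frac{L_j}{K_{j+1}\kappa^{j+1}} .$$

Hölder's inequality gives $|x_i(\Theta)|\le\kappa\|\Theta\|$, so Assumption 1 holds. The diagonal matrix with blocks $-R(Js)^{-1/q}u_i$ lies in $\mathcal X$ and has every $x_i=-8J$. By (14), $\min_{\mathcal X}\mathcal L\le-8J\gamma$.

Run the method against a modified oracle that answers query $t$ with $H_t$ replaced by $x_t$. Then query $t$ is independent of $u_t,\dots,u_J$. At that query, for $i\ge t$, the value $x_i$ is conditionally a Rademacher sum with variance at most $\kappa^2R^2/s\le64J^3/s$.

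For large $C_1$, Hoeffding's inequality and a union bound show that all these values lie in $(-1,1)$ with probability at least $1/2$. On this event, the modified answers equal the true ones, including all derivatives. The output has $x_J>-1$, so by (14) its loss is at least $-4J\gamma$. The expected gap is at least $2J\gamma$, which is the second term of (i).

**Step 4: The stochastic term.** Let $E$ be the $m\times n$ matrix with diagonal entries $r^{-1/2}$ and zeros elsewhere. Put $\gamma=\sigma/(2\sqrt{bT})$ and $\mathcal L_\pm=\pm\gamma\langle E,\cdot\rangle$. The oracle returns $(\pm\gamma+\sigma b^{-1/2}g)E$, where $g$ is a fresh standard normal variable.

The two laws of $T$ answers have relative entropy $1/2$, and hence total variation at most $1/2$. For one of the two signs, the output therefore has nonnegative loss with probability at least $1/4$. The minimum loss is $-\gamma\sqrt rR$, which proves (ii). ∎
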